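# AN INTEGRAL TEST FOR THE CONSISTENCY OF STATISTICAL FILTERS ALONG DATA-DEPENDENT ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter can estimate an expected objective and its gradient along the iterates of an optimizer if its covariance is inflated by $\phi(\|h\|)I$ after each step $h$. Patel showed that one choice of $\phi$ removes the variance and another removes the bias, and left open how to remove both. We do so under his hypotheses, by carrying the inflation forward through the Riccati recursion. We then determine all nondecreasing $\phi$ for which this filter is consistent. Assume stationary ergodic samples, a $C^1$ integrand with integrable local envelopes, and a continuous positive definite weight matrix. If $\phi(0+)=0$ and $\int_0^1 t\,dt/\phi(t)<\infty$, then the error vanishes in probability along every bounded iterate sequence with vanishing steps, however the iterates depend on the samples. For every noisy problem with a non-affine objective, both conditions are necessary. Under further Lipschitz and step-size conditions, we obtain dimension-free error bars for independent samples with bounded noise, and a convergence result for a filter-based trust-region method on a compact convex set.

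**Key words.** Stochastic Optimization, Statistical Filtering, Covariance Inflation, Maximal Inequalities

## 1. Introduction

A solver for

$$\min_x\ F(x),\qquad F(x)=\mathbb E[f(x,W)],\quad x\in\mathbb R^d, \tag{1.1}$$

can imitate a deterministic method only if it has reliable estimates of $F$ and $\nabla F$ at its current iterate. Three kinds of estimates are available.

1. *Estimates that keep every sample.* Sample averages converge uniformly on compact sets [12], so they are valid at iterates chosen in any way from the data. The continuous stochastic gradient method reweights past evaluations. It is almost surely consistent for independent samples, bounded Lipschitz gradients and steps of order $n^{-a}$ with $1-1/\max\{\dim W,2\}<a\le1$ [9]. In both cases, the cost of an iteration grows with the sample size.

2. *Recursive averages.* These have fixed cost. Ruszczyński [11] proves almost sure consistency when the weights are square summable but not summable, and the target moves slowly relative to them. Belitser and Serra [1] give finite-sample bounds for a predictable target. Corrections based on differences sharpen such estimates [4], and the recent method of [6] adapts its damping and sample size to each step. These analyses rely on each new observation being centered, exactly or approximately, given the past.

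3. *Statistical filters.* Patel [8] estimates $(F,\nabla F)$ by a Kalman filter whose covariance is inflated after a step $h$, so that no schedule of weights is needed. Related gradient filters appear in [2, 14]. Along a deterministic convergent sequence, the inflation $c\|h\|I$ sends the variance to zero, and $cI$ sends the bias to zero [8, Theorems 3.4 and 3.5]. Patel suggests that a trade-off separates these two conclusions, and leaves consistency open.

The third approach has a further difficulty. The optimizer in [8] chooses $x_i$ by minimizing a model that already contains the sample $W_i$. The observation at $x_i$ is then no longer centered, and the gain is correlated with it.

In this work, we first remove the trade-off along deterministic sequences (Theorems 3.1 and 3.2). Our main result, Theorem 3.7, allows arbitrary dependence between the iterates and the samples. It concerns the filter that retains a nondecreasing inflation $\phi(\|h\|)I$ in its covariance recursion. For a noisy, non-affine problem, this filter is consistent along all bounded sequences with vanishing steps if and only if

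$$\phi(0+)=0\qquad\text{and}\qquad\int_0^1\frac{t}{\phi(t)}\,dt<\infty. \tag{1.2}$$

The assumptions on $f$ and on the samples are those of the uniform law of large numbers. We need no independence, finite variance, Lipschitz gradient, or rate for the steps. Under stronger assumptions, we derive time-uniform error bars (Theorem 3.8) and analyze the resulting optimizer (Theorem 3.9). Section 4 shows that the covariance recursion of [8] can fail once $x_i$ depends on $W_i$.

## 2. Principles of Filtering and Averaging

Norms are Euclidean or spectral, and a prime denotes transposition. The letter $C$ denotes a constant that may change from line to line.

A Kalman update combines a prediction of covariance $Q\succ0$ with an observation of covariance $\Gamma\succ0$. Its gain $K=Q(Q+\Gamma)^{-1}$ and covariance $P=(Q^{-1}+\Gamma^{-1})^{-1}$ satisfy

$$K=P\Gamma^{-1},\qquad I-K=PQ^{-1}=\Gamma(Q+\Gamma)^{-1}. \tag{2.1}$$

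For any other gain $N$, completing the square gives

$$(I-N)Q(I-N)'+N\Gamma N'=P+(N-K)(Q+\Gamma)(N-K)'. \tag{2.2}$$

The map $(Q,\Gamma)\mapsto P$ is increasing and homogeneous of degree one. Its scalar version $g(q)=\gamma q/(\gamma+q)$ has the following property for bounded sequences $p_i\ge0$:

$$p_i\le g\big(p_{i-1}+o(1)\big)+o(1)\quad\Longrightarrow\quad p_i\to0. \tag{2.3}$$

Indeed, $\pi=\limsup p_i$ satisfies $\pi\le g(\pi)$, which forces $\pi=0$.

We also use two published results.

**Fact 2.1** ([7, Chapters 1 and 4]). *Let $X_0,X_1,\dots$ be a stationary ergodic sequence in a separable Banach space, with $\mathbb E\|X_0\|<\infty$. Its averages converge in norm to $\mathbb EX_0$ almost surely. Moreover, $X^*=\sup_k k^{-1}\sum_{j<k}\|X_j\|$ satisfies $\mathbb P[X^*>\lambda]\le\mathbb E\|X_0\|/\lambda$, and $\|X^*\|_{L^r}\le\frac r{r-1}\|X_0\|_{L^r}$ for $1<r<\infty$.*

**Fact 2.2** ([10, Theorem 3.5]). *If $\xi_1,\dots,\xi_k$ are martingale differences in a Euclidean space and $\|\xi_j\|\le\sigma$, then $\mathbb P[\|\sum_j\xi_j\|>\sigma\sqrt{2k\lambda}]\le2e^{-\lambda}$.*

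## 3. Consistency in the Statistical-Filtering-Optimization Framework

We first study the filter along a given sequence, and then let it generate the sequence.

### 3.1. Filtering along an Iterate Sequence

#### 3.1.1. The Hidden Markov Model

We use the model of [8]. Throughout, $f$ is measurable, $f(\cdot,w)$ and $F$ are $C^1$, and each $W_i$ has the law of $W$. The state and the observations are

$$Z(x)=\begin{bmatrix}F(x)\\ \nabla F(x)\end{bmatrix},\qquad Y_i(x)=\begin{bmatrix}f(x,W_i)\\ \nabla f(x,W_i)\end{bmatrix},$$

and we assume that $\mathbb EY_i(x)=Z(x)$ for each fixed $x$. For a sequence $\{x_i\}$, put

$$h_i=x_i-x_{i-1},\qquad t_i=\|h_i\|,\qquad A(h)=\begin{bmatrix}1&h'\\0&I\end{bmatrix},\qquad A_i=A(h_i).$$

Note that $A(h)A(\tilde h)=A(h+\tilde h)$ and $\|A(h)-I\|=\|h\|$, so $\|A_i^{\pm1}\|\le e^{t_i}$. If $\nabla F$ is $L$-Lipschitz, then the model error $r_i=Z(x_i)-A_iZ(x_{i-1})$ satisfies

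$$\|r_i\|\le Lt_i(1+t_i/2). \tag{3.1}$$

#### 3.1.2. The Statistical Filters

Let $\Gamma_i\succ0$ be weight matrices and let $\tau_i\ge0$. Start from $\hat Z_0=Y_0(x_0)$ and $P_0=\Gamma_0$, and set

$$\begin{aligned}Q_i&=A_iP_{i-1}A_i'+\tau_iI,\qquad K_i=Q_i(Q_i+\Gamma_i)^{-1},\\ \hat Z_i&=A_i\hat Z_{i-1}+K_i\big(Y_i(x_i)-A_i\hat Z_{i-1}\big).\end{aligned} \tag{3.2}$$

The recursion can be closed in two ways. The *discarding filter*, which is equation (3.6) of [8], uses the inflation only to compute the gain:

$$P_i=(I-K_i)A_iP_{i-1}A_i'(I-K_i)'+K_i\Gamma_iK_i'. \tag{3.3}$$

The *retaining filter* uses the ordinary Riccati recursion:

$$P_i=(I-K_i)Q_i(I-K_i)'+K_i\Gamma_iK_i'=(Q_i^{-1}+\Gamma_i^{-1})^{-1}. \tag{3.4}$$

Both use one sample per iteration and fixed memory. We write $E_n=\hat Z_n-Z(x_n)$ for the error.

#### 3.1.3. Convergence along Deterministic Sequences

In this subsection, the iterates are deterministic, the $W_i$ are independent, and $\Gamma_i$ is the covariance of $Y_i(x_i)$. The first result gives the conclusions of both theorems of [8] at once, without requiring the iterates to converge. Its Lyapunov function is standard in filtering [5].

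**Theorem 3.1.** *Suppose that $t_i\to0$, $\Gamma_i\preceq\gamma I$, and $\nabla F$ is $L$-Lipschitz. Let $L_1=L(1+\sup_it_i/2)$. For the retaining filter with $\tau_i=ct_i$, $c>0$,*

$$\mathbb E[E_nE_n']\preceq(1+\gamma L_1^2/c^2)P_n\qquad\text{and}\qquad P_n\to0.$$

*Proof.* First, $\|P_i\|\le g(e^{2t_i}\|P_{i-1}\|+\tau_i)$, so $P_n\to0$ by (2.3). Second,

$$E_i=(I-K_i)(A_iE_{i-1}-r_i)+K_i\big(Y_i(x_i)-Z(x_i)\big),$$

so $\operatorname{Cov}(E_i)\preceq P_i$ by (3.4) and induction.

Third, let $b_i=\mathbb EE_i$, $v_i=b_i'P_i^{-1}b_i$ and $b=A_ib_{i-1}-r_i$. By (3.1) and the Cauchy–Schwarz inequality,

$$(y'b)^2\le(v_{i-1}+\tau_iL_1^2/c^2)\,y'Q_iy\qquad\text{for all }y.$$

Also, $\Gamma_i^{-1}\succeq(\tau_i/\gamma)Q_i^{-1}$, so $P_i\preceq\frac\gamma{\gamma+\tau_i}Q_i$. Since $b_i=P_iQ_i^{-1}b$,

$$v_i\le\frac\gamma{\gamma+\tau_i}\,b'Q_i^{-1}b\le\frac\gamma{\gamma+\tau_i}\Big(v_{i-1}+\frac{\tau_iL_1^2}{c^2}\Big).$$

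As $v_0=0$, induction gives $v_i\le\gamma L_1^2/c^2$. Finally, $b_ib_i'\preceq v_iP_i$. ∎

If the observation covariance is continuous at the limit point, then the original filter has no trade-off either.

**Theorem 3.2.** *Suppose that $x_i\to x^*$, $\Gamma_i\to\Gamma_*\succ0$, and $\{\tau_i\}$ is deterministic and bounded. Then the discarding filter satisfies $\mathbb EE_n\to0$. If $\tau_i\to0$, as when $\tau_i=ct_i$, then $\mathbb E\|E_n\|^2\to0$.*

*Proof.* First, we change coordinates. Let $M_i=\Gamma_*^{-1/2}A(x^*-x_i)$, so that $M_iA_i=M_{i-1}$. Put

$$\theta_i=M_i\hat Z_i,\quad S_i=M_iP_iM_i',\quad G_i=M_i\Gamma_iM_i',\quad H_i=M_iM_i',\quad R_i=S_{i-1}+\tau_iH_i,$$

and $N_i=R_i(R_i+G_i)^{-1}$. Then $G_i\to I$. By (2.1) and (2.2),

$$\begin{aligned}\theta_i&=(I-N_i)\theta_{i-1}+N_iM_iY_i(x_i),\\ S_i&=(S_{i-1}^{-1}+G_i^{-1})^{-1}+\tau_i^2(I-N_i)H_i(S_{i-1}+G_i)^{-1}H_i(I-N_i)'.\end{aligned} \tag{3.5}$$

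Second, the right side of (3.3) is at most that of (3.4), so $S_i\preceq G_i$. Hence $G_i$ and the matrix multiplying $\tau_i^2$ are bounded and have bounded inverses. By monotonicity, homogeneity and induction,

$$C^{-1}s_iI\preceq S_i\preceq Cs_iI,\qquad\text{where } s_0=1,\quad s_i=\frac{s_{i-1}}{1+s_{i-1}}+\tau_i^2. \tag{3.6}$$

For this filter $\operatorname{Cov}(E_i)=P_i$, which tends to zero by (2.3) if $\tau_i\to0$.

Third, by (3.6), $R_i$ has bounded condition number. Since $s_i\ge1/(i+1)$, its least eigenvalue satisfies $\lambda_i\ge1/(Ci)$. For large $i$ we have $\|R_i(G_i^{-1}-I)\|\le\lambda_i/2$. With $\mu_i=\lambda_i/(2+\lambda_i)$, this gives

$$\|I-N_i\|=\|(I+R_iG_i^{-1})^{-1}\|\le1-\mu_i,\qquad\|N_i\|=\|(I-N_i)R_iG_i^{-1}\|\le C\mu_i.$$

Finally, $M_iZ(x_i)\to\theta_*:=\Gamma_*^{-1/2}Z(x^*)$, so

$$\|\mathbb E\theta_i-\theta_*\|\le(1-\mu_i)\|\mathbb E\theta_{i-1}-\theta_*\|+o(\mu_i).$$

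Since $\sum\mu_i=\infty$, we obtain $\mathbb E\theta_i\to\theta_*$. ∎

#### 3.1.4. Stability along Every Path

Both proofs above treat the gains as nonrandom. To handle data-dependent iterates, we now establish estimates that involve no probability.

For the rest of section 3, we use the retaining filter with $\tau_i=\phi(t_i)$, where $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing. In this subsection, $\phi$ satisfies (1.2), and the $\Gamma_i$ are arbitrary matrices with $\kappa^{-1}I\preceq\Gamma_i\preceq I$. The upper bound is a normalization: dividing all $\Gamma_i$ and $\phi$ by one constant does not change $\hat Z_i$. Define

$$D(\Delta)=\int_0^\Delta\frac t{\phi(t)}\,dt,\qquad\varepsilon(\Delta)=\Delta+7\sqrt{D(\Delta)}.$$

Then $\varepsilon(\Delta)\to0$ as $\Delta\to0$. Fix $\Delta_*>0$ with $\varepsilon(\Delta_*)\le1/16$. The integral enters through the following inequality.

**Lemma 3.3.** *If $t_1,\dots,t_k\in[0,\Delta]$, then $\big(\sum_lt_l\big)^2\le22\,D(\Delta)\sum_ll\,\phi(t_l)$.*

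*Proof.* For $m\ge1$, let $\delta_m=2^{-m}\Delta$, and let $n_m$ count the indices with $\delta_m<t_l\le2\delta_m$. These indices sum to at least $n_m^2/2$. Hence

$$\sum_lt_l\le2\sum_mn_m\delta_m,\qquad\sum_mn_m^2\phi(\delta_m)\le2\sum_ll\,\phi(t_l).$$

Integrating $t/\phi(t)$ over the intervals $[\delta_m/2,\delta_m]$ gives $\sum_m\delta_m^2/\phi(\delta_m)\le\frac83D(\Delta)$. The Cauchy–Schwarz inequality now gives the claim with constant $64/3$. ∎

We compare the matrix recursion with a scalar one. Let $p_0=1$ and, for $i\ge1$,

$$a_i=e^{t_i},\qquad q_i=a_i^2p_{i-1}+\tau_i,\qquad p_i=\frac{q_i}{1+q_i},$$

$$\alpha_i=1-p_i=\frac{p_i}{q_i},\qquad\beta_i=1-\frac{\tau_i}{q_i}=\frac{a_i^2p_{i-1}}{q_i}.$$

Then $\alpha_i,\beta_i\in(0,1]$. By induction, $Q_i\preceq q_iI$, $P_i\preceq p_iI$ and $p_i\ge1/(i+1)$. Let $\ell(j,m)=t_{j+1}+\dots+t_m$. The next lemma shows that the filter forgets exponentially fast in the distance traveled.

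**Lemma 3.4.** *If $t_{j+1},\dots,t_m\le\Delta$, where $0<\Delta\le\Delta_*$, then*

$$\max\Big\{\prod_{l=j+1}^m\alpha_l,\ \prod_{l=j+1}^m\beta_l\Big\}\le\exp\Big(1-\frac{\ell(j,m)}{\varepsilon(\Delta)}\Big).$$

*Proof.* First, let $R_l=\prod_{i=j+1}^l\alpha_i^{-1}\ge1$. Then $R_lp_l=R_{l-1}q_l\ge R_{l-1}p_{l-1}+\tau_l$, and $R_l-R_{l-1}=R_lp_l$. Summing twice,

$$R_m\ge1+\sum_{l=j+1}^m(m-l+1)\tau_l.$$

Second, let $S_l=\prod_{i=j+1}^l\beta_i^{-1}\ge1$ and $y_l=S_l/q_l=S_{l-1}/(a_l^2p_{l-1})$. Then $y_{j+1}\ge a_{j+1}^{-2}$. Since $1/p_l=1+1/q_l$, we also have $y_{l+1}\ge a_{l+1}^{-2}(1+y_l)$. Thus $y_l\ge e^{-2\ell(j,m)}(l-j)$. Because $S_l-S_{l-1}=\tau_ly_l$,

$$S_m\ge1+e^{-2\ell(j,m)}\sum_{l=j+1}^m(l-j)\tau_l.$$

Third, suppose that $7\sqrt{D(\Delta)}\le\ell(j,m)\le\varepsilon(\Delta)$. Apply Lemma 3.3 to the steps in reverse order and in forward order. It shows that $R_m$ and $S_m$ are both at least $1+e^{-1/8}\cdot49/22>e$.

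Finally, split a general interval into consecutive blocks, closing a block as soon as the distance traveled in it reaches $7\sqrt{D(\Delta)}$. Each block, including the unfinished one, covers a distance of at most $\varepsilon(\Delta)$. So there are at least $\ell(j,m)/\varepsilon(\Delta)-1$ closed blocks, and each contributes a factor of at most $e^{-1}$ to both products. ∎

We next write the estimate as a weighted sum. Fix $n$, and define

$$J_i=Q_i^{-1}A_iP_{i-1},\qquad U_n=P_n,\qquad U_{j-1}=U_jJ_j.$$

By (2.1), $P_i^{-1}\hat Z_i=J_iP_{i-1}^{-1}\hat Z_{i-1}+\Gamma_i^{-1}Y_i(x_i)$. Therefore, for any vectors $z_0,\dots,z_n$,

$$\hat Z_n-z_n=U_0P_0^{-1}(\hat Z_0-z_0)+\sum_{j=1}^nU_j\Gamma_j^{-1}\big(Y_j(x_j)-z_j\big)+\sum_{j=1}^nU_jQ_j^{-1}(A_jz_{j-1}-z_j). \tag{3.7}$$

To bound these sums, let $\ell_j=\ell(j,n)$ and

$$w_j=p_j\prod_{l=j+1}^n\alpha_l,\qquad u_j=w_je^{3\ell_j},\qquad\rho_n=\sum_{j=0}^nu_j\ell_j,$$

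$$\mathcal M_n(\zeta)=\max_{1\le k\le n+1}\frac{\|\zeta_{n-k+1}+\dots+\zeta_n\|}{k+1/p_n}.$$

Averages with monotone scalar weights are classically dominated by a maximal function [13, Chapter III], and summation by parts is used for tracking algorithms in [1]. Part (b) below establishes such a domination for the noncommuting weights of the filter, uniformly over paths.

**Proposition 3.5.** *Suppose that $t_i\le\Delta_*$ for all $i$. Then the following hold for every $n$ and $j\le n$.*

*(a) $(2\kappa)^{-1}p_nI\preceq P_n\preceq p_nI$, $\ \|Q_j^{-1}\|\le3\kappa/q_j$, and $\|U_j\|\le u_j\le e\,p_n$.*

*(b) For all vectors $\zeta_j$ and all numbers $\omega_j\ge0$,*

$$\Big\|\sum_{j=0}^nU_j\zeta_j\Big\|\le12\kappa\,\mathcal M_n(\zeta),\qquad\sum_{j=0}^nu_j\omega_j\le9\,\mathcal M_n(\omega).$$

*(c) $\sum_{j=1}^nt_ju_j/q_j\le\rho_n\le\alpha_n(\rho_{n-1}+11t_n)$. Moreover, if $t_{m+1},\dots,t_n\le\Delta$, where $0<\Delta\le\Delta_*$, then*

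$$\rho_n\le2\,\frac{m+1}{n+1}+30\,\varepsilon(\Delta).$$

*Proof.* First, we study the scalar weights. Telescoping gives $\sum_{i\le j}w_i=\prod_{l=j+1}^n\alpha_l$. So $w$ is a probability vector, and Lemma 3.4 gives $\sum_{j:\ell_j\ge r}w_j\le e^{1-16r}$. Consequently,

$$\max\Big\{\sum_ju_j,\ \rho_n\Big\}\le\sum_jw_je^{4\ell_j}\le1+\int_0^\infty4e^{4r}e^{1-16r}\,dr\le2. \tag{3.8}$$

The definitions give $u_n=p_n$ and $u_{j-1}=a_j\beta_ju_j$. Hence, by Lemma 3.4,

$$u_j\le e^{1-15\ell(j,m)}u_m\qquad(j\le m\le n). \tag{3.9}$$

We will also use, for $\lambda>0$, the Riemann sum bound

$$\sum_{j\le m}t_je^{-\lambda\ell(j-1,m)}\le\int_0^\infty e^{-\lambda r}\,dr=1/\lambda. \tag{3.10}$$

Second, we prove (a). Because the inflation is a multiple of the identity,

$$J_i=(I-\tau_iQ_i^{-1})(A_i')^{-1},\qquad0\preceq I-\tau_iQ_i^{-1}\preceq\beta_iI. \tag{3.11}$$

Thus $\|J_i\|\le a_i\beta_i$. This gives $\|U_j\|\le u_j$, and (3.9) gives $u_j\le e\,p_n$. From $Q_i^{-1}=J_iP_{i-1}^{-1}A_i^{-1}$ and (3.4), we obtain

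$$q_i\|Q_i^{-1}\|\le a_i^4p_{i-1}\|P_{i-1}^{-1}\|,\qquad p_i\|P_i^{-1}\|\le\kappa p_i+\alpha_ia_i^4p_{i-1}\|P_{i-1}^{-1}\|.$$

Iterating the second inequality gives $p_n\|P_n^{-1}\|\le\kappa\sum_jw_je^{4\ell_j}\le2\kappa$ for every $n$. The first then gives $q_i\|Q_i^{-1}\|\le2\kappa e^{1/4}\le3\kappa$.

Third, we prove (b). By (3.11) and (a), $\|I-J_j\|\le3\kappa(1-\beta_j)+\beta_jt_j$. Since $(1-t_j)u_{j-1}\le\beta_ju_j\le u_{j-1}$,

$$\|U_j-U_{j-1}\|\le u_j\|I-J_j\|\le3\kappa(u_j-u_{j-1})+4\kappa t_ju_{j-1}.$$

By (3.9) and (3.10), $\sum_{j=1}^mt_ju_{j-1}\le(e/15)u_m$. With $U_{-1}=0$, it follows that

$$\sum_{j=0}^m\|U_j-U_{j-1}\|\le4\kappa u_m\qquad(0\le m\le n).$$

Summation by parts gives $\sum_jU_j\zeta_j=\sum_j(U_j-U_{j-1})(\zeta_j+\dots+\zeta_n)$. The norm of this sum is at most

$$\mathcal M_n(\zeta)\sum_{j=0}^n\|U_j-U_{j-1}\|\Big(n-j+1+\frac1{p_n}\Big)\le4\kappa\,\mathcal M_n(\zeta)\Big(\sum_{m=0}^nu_m+\frac{u_n}{p_n}\Big)\le12\kappa\,\mathcal M_n(\zeta).$$

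For the scalar bound, repeat this computation with the nondecreasing weights $\max_{i\le j}u_i$. They lie between $u_j$ and $e\,u_j$, so the constant is $3e<9$.

Finally, we prove (c). We have $u_j/q_j=e^{3\ell_j}\sum_{i<j}w_i\le\sum_{i<j}u_i$. Multiplying by $t_j$ and summing gives the first inequality. Passing from $n-1$ to $n$ multiplies each old $u_j$ by $\alpha_na_n^3$ and adds $t_n$ to $\ell_j$. By (3.8) and $a_n^3\le1+4t_n\le5/4$,

$$\rho_n\le\alpha_na_n^3(\rho_{n-1}+2t_n)\le\alpha_n(\rho_{n-1}+11t_n).$$

Iterating from time $m$ gives

$$\rho_n\le2\prod_{l=m+1}^n\alpha_l+11\sum_{j=m+1}^nt_j\prod_{l=j}^n\alpha_l.$$

Bound the first term using $\alpha_l\le l/(l+1)$, and the second using Lemma 3.4 and (3.10). ∎

#### 3.1.5. Convergence along Data-Dependent Sequences

**Assumption 3.6.** The sequence $\{W_i\}$ is stationary and ergodic. For every compact $\mathcal X$, the envelope $B_i=\sup_{x\in\mathcal X}\|Y_i(x)\|$ is integrable. The weights are $\Gamma_i=\Gamma(x_i)$, where $\Gamma$ is continuous and positive definite.

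The matrix $\Gamma(x)$ need not be the covariance of $Y_i(x)$, which may not exist. We now state the main result.

**Theorem 3.7.** *Let Assumption 3.6 hold, and consider the retaining filter with a nondecreasing $\phi$.*

*(i) Suppose that (1.2) holds. Fix a compact set $\mathcal X$ and positive numbers $\Delta_i\downarrow0$. There are numbers $\bar p_n\to0$, and random variables $\mathcal E_n\to0$ in probability, such that*

$$\|P_n\|\le\bar p_n\qquad\text{and}\qquad\|\hat Z_n-Z(x_n)\|\le\mathcal E_n$$

*simultaneously for all sequences in $\mathcal X$ with $t_i\le\Delta_i$. If $\mathbb EB_0^r<\infty$ for some $r\in(1,\infty)$, then $\mathcal E_n\to0$ in $L^r$. In particular, for $r=2$, the bias and the variance both vanish.*

*(ii) Suppose that (1.2) holds. Let $\{x_i\}$ be any random sequence that is almost surely bounded and has $t_i\to0$ almost surely. Then $E_n\to0$ in probability. The sequence may depend on past, present and future samples.*

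*(iii) Suppose that (1.2) fails, that $F$ is not affine, and that $Y_0(x^*)$ is not almost surely constant for some $x^*$. Then there is a bounded deterministic sequence with $t_i\to0$ along which $E_n$ does not tend to zero in probability.*

*Proof of (i).* No constant below depends on the path. Normalize so that $\Gamma\preceq I$ on $\mathcal X$.

First, we restart the filter. Fix $N$ with $\Delta_N\le\Delta_*$. We have $P_i\preceq I$, $\|K_i\|\le\|\Gamma_i^{-1}\|$ and $\|P_i^{-1}\|\le e^{2t_i}\|P_{i-1}^{-1}\|+\|\Gamma_i^{-1}\|$. Hence, for $i\le N$,

$$\|P_i^{-1}\|\le C,\qquad\|\hat Z_i\|\le CB,\qquad\text{where }B=1+B_0+\dots+B_N.$$

This supplies the required bounds for $n\le N$. For $n>N$, apply Proposition 3.5 to the filter started at time $N$, with $P_N$ in the role of $\Gamma_0$, keeping the original indices. Let $\bar p_n$ be the value of $p_n$ when $t_i=\Delta_i$ for all $i$. Then $p_n\le\bar p_n$ by monotonicity, and $\bar p_n\to0$ by (2.3). Part (c) gives numbers $\bar\rho_n\to0$ with $\rho_n\le\bar\rho_n$.

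Second, we bound the error on each path. For $R\in\{1,2,\dots\}$, define

$$\psi_j(y,x)=\Gamma(y)^{-1}\big(Y_j(y)-Z(x)\big),\qquad\omega_j^R=\sup_{x,y\in\mathcal X}\big\{\|\psi_j(y,x)-\psi_j(x,x)\|-R\|y-x\|\big\}.$$

Then $0\le\omega_j^R\le C(1+B_j)$. By uniform continuity, $\omega_j^R\downarrow0$ as $R\to\infty$.

Apply (3.7) from time $N$, with $z_j=Z(x_n)$ for every $j$. By (a), its first term has norm at most $C\bar p_nB$. By (a) and (c), its last term has norm at most $C\bar\rho_n$. Its middle term is $\sum_{j>N}U_j\psi_j(x_j,x_n)$. Since $\|x_j-x_n\|\le\ell_j$, this term has norm at most

$$\Big\|\sum_{j>N}U_j\psi_j(x_n,x_n)\Big\|+R\rho_n+\sum_{j>N}u_j\omega_j^R.$$

Part (b) therefore yields

$$\|E_n\|\le\mathcal E_n:=C\Big[\bar p_nB+X_n+\inf_R\big(R\bar\rho_n+\Omega_n^R\big)\Big],$$

where

$$X_n=\max_{k\le n}\frac{\sup_{x\in\mathcal X}\big\|\sum_{j=n-k+1}^n(Y_j(x)-Z(x))\big\|}{k+1/\bar p_n},\qquad\Omega_n^R=\max_{k\le n}\frac1k\sum_{j=n-k+1}^n\omega_j^R.$$

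The variable $\mathcal E_n$ does not involve the iterates.

Third, we use stationarity. Take a two-sided stationary extension of $\{W_i\}$; its time reversal is also ergodic. By Fact 2.1 in $C(\mathcal X;\mathbb R^{d+1})$,

$$\eta_k:=\sup_{x\in\mathcal X}\Big\|\frac1k\sum_{j=0}^{k-1}Y_{-j}(x)-Z(x)\Big\|\to0\qquad\text{almost surely.}$$

The variable $X_n$ is stochastically dominated by $\sup_kk\eta_k/(k+1/\bar p_n)$, which therefore tends to zero almost surely. If $B_0\in L^r$, it is dominated by $\sup_k\eta_k\in L^r$, and so it tends to zero in $L^r$.

Finally, Fact 2.1 gives, uniformly in $n$,

$$\mathbb P[\Omega_n^R>\lambda]\le\mathbb E\omega_0^R/\lambda,\qquad\|\Omega_n^R\|_{L^r}\le\tfrac r{r-1}\|\omega_0^R\|_{L^r}.$$

Let $n\to\infty$, and then let $R\to\infty$ using dominated convergence.

*Proof of (ii).* Given $\delta>0$, Egorov's theorem provides a compact $\mathcal X$ and numbers $\Delta_i\downarrow0$ such that the sequence is covered by (i) with probability at least $1-\delta$. On that event, $\|E_n\|\le\mathcal E_n$.

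*Proof of (iii).* Suppose first that $\phi(0+)>0$, and take $x_i\to x^*$ with all steps nonzero. Then $K_i^{-1}=I+\Gamma_iQ_i^{-1}$ is bounded. If $E_i\to0$ in probability, then

$$Y_i(x_i)=A_i\hat Z_{i-1}+K_i^{-1}(\hat Z_i-A_i\hat Z_{i-1})\to Z(x^*)\qquad\text{in probability.}$$

This is impossible, because $Y_i(x_i)$ converges in law to $Y_0(x^*)$.

Now suppose that $\phi(0+)=0$ and that the integral diverges. We will cross a fixed distance while the filter learns almost nothing. Let $\Theta(x)=A(-x)Z(x)$, whose last $d$ components are $\nabla F(x)$. Choose $y_0,y_1$ with $\Theta(y_0)\ne\Theta(y_1)$, and let $\Lambda=\|y_1-y_0\|$.

First, for every $\delta\in(0,1]$ there are $s_1,\dots,s_k\in(0,\delta]$ such that

$$\sum_ls_l=\Lambda,\qquad\sum_ll\,\phi(s_l)\le\delta. \tag{3.12}$$

This is clear if $\phi$ vanishes near zero. Otherwise, let $v_m=4^{-m}/\phi(2^{-m})$. The integral of $t/\phi(t)$ over $[2^{-m},2^{1-m}]$ is at most $\frac32v_m$, so $\sum v_m=\infty$. Take $m_1\ge m_0$ with $2^{-m_0}\le\delta$, and put

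$$V=\sum_{m=m_0}^{m_1}v_m,\qquad\lambda=\frac{\Lambda+2}V,\qquad n_m=\lfloor\lambda2^mv_m\rfloor.$$

List $n_m$ copies of $2^{-m}$ for $m=m_0,\dots,m_1$, in that order. Their sum is at least $\lambda V-2=\Lambda$, and

$$\sum_ll\,\phi(s_l)\le\sum_mn_m\phi(2^{-m})\sum_{i=m_0}^mn_i\le\lambda^2\sum_m2^{-m}\sum_{i=m_0}^m2^iv_i\le\frac{2(\Lambda+2)^2}V.$$

Take $m_1$ large, and then shrink all the $s_l$ by a common factor so that they sum to $\Lambda$. This proves (3.12).

Second, let the sequence travel back and forth along the segment from $y_0$ to $y_1$. Its $\nu$-th crossing uses the steps $s_k,\dots,s_1$ from (3.12) with $\delta=1/\nu$. Before that crossing, it rests until a time $m$ at which $k\|P_m\|\le\delta$. This is possible because $P_i^{-1}=P_{i-1}^{-1}+\Gamma_i^{-1}$ at rest. Since $P_i\preceq Q_i$,

$$A(-x_i)P_iA(-x_i)'\preceq A(-x_{i-1})P_{i-1}A(-x_{i-1})'+C\tau_iI.$$

Hence

$$\sum_{i=m+1}^{m+k}\|P_i\|\le C\Big(k\|P_m\|+\sum_ll\,\phi(s_l)\Big)\le C/\nu.$$

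Finally, $\theta_i=A(-x_i)\hat Z_i$ satisfies $\|\theta_i-\theta_{i-1}\|\le C\|P_i\|(B_i+\|\theta_{i-1}\|)$ by (3.2) and (2.1). Gronwall's inequality gives

$$\|\theta_{m+k}-\theta_m\|\le C\sum_{i=m+1}^{m+k}\|P_i\|\,(B_i+\|\theta_m\|).$$

Suppose that $E_n\to0$ in probability, and let $\nu\to\infty$. The right side tends to zero in probability, while the left side tends to $\|\Theta(y_1)-\Theta(y_0)\|>0$. This is a contradiction. ∎

Thus $\phi(t)=ct^b$ passes the test exactly when $0<b<2$. A constant-speed heuristic predicts a gain of order $\sqrt{\phi(t)}$ and a lag of order $t/\sqrt{\phi(t)}$, which suggests that $\phi(t)/t^2\to\infty$ could replace the integral condition. Theorem 3.7 shows that it cannot. An inflation equal to $t^2\log^b(1/t)$ near zero passes only when $b>1$.

For the exponent $4/3$, the covariance reported by the filter also bounds its actual error.

**Theorem 3.8.** *Let the $W_i$ be independent and $x_0$ deterministic. Let $x_i$ be a measurable function of $W_0,\dots,W_i$, with values in a convex set $\mathcal X$. Suppose that, on $\mathcal X$, $\kappa^{-1}I\preceq\Gamma\preceq I$, $\nabla F$ is $L$-Lipschitz, and*

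$$\zeta_i(x)=\Gamma(x)^{-1}\big(Y_i(x)-Z(x)\big)$$

*is $L$-Lipschitz and bounded in norm by $\sigma$. Use the retaining filter with $\Gamma_i=\Gamma(x_i)$ and $\phi(t)=ct^{4/3}$, $c>0$, and suppose that $t_i\le\Delta_*$ for all $i$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|E_n\|\le C\Big(L+\sigma\sqrt{\log\tfrac{n+2}\delta}\Big)\sqrt{\lambda_{\min}(P_n)}\qquad\text{for all }n.$$

*Moreover, $\|P_n\|\le C\big(n^{-1}+\max_{n/2<i\le n}t_i^{2/3}\big)$ for $n\ge1$. Here $C$ depends only on $c$ and $\kappa$.*

*Proof.* First, apply (3.7) with $z_j=Z(x_j)$. Replace $\zeta_j(x_j)$ by the martingale difference $\xi_j=\zeta_j(x_{j-1})$, where $x_{-1}=x_0$. By Proposition 3.5, (3.1) and $q_j\le2+c$,

$$\|E_n\|\le12\kappa\,\mathcal M_n(\xi)+L\sum_{j=1}^nu_jt_j+6\kappa L\rho_n\le C\big(\mathcal M_n(\xi)+L\rho_n\big).$$

Second, apply Fact 2.2 with $\lambda_n=\log(2(n+2)^3/\delta)$ to each of the $n+1$ sums in $\mathcal M_n(\xi)$. Summed over all $n$, the failure probabilities are at most $\delta$. Since $\sqrt k/(k+1/p_n)\le\sqrt{p_n}/2$, outside the failure event we have $\mathcal M_n(\xi)\le\sigma\sqrt{\lambda_np_n}$ for all $n$.

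Third, we show by induction that $\rho_n\le H\sqrt{p_n}$, where $H=22c^{-3/4}\sqrt{3+c}$. We have $\rho_0=0$. Write $q=q_n$. Since $q\ge p_{n-1}+\tau_n$ and $\tau_n+q^2\ge\tau_n^{3/4}q^{1/2}$,

$$\sqrt{q+q^2}-\sqrt{p_{n-1}}\ge\frac{\tau_n+q^2}{2\sqrt{q+q^2}}\ge\frac{c^{3/4}t_n}{2\sqrt{3+c}}=\frac{11t_n}H.$$

By part (c), $\rho_n\le\alpha_nH\sqrt{q+q^2}=H\sqrt{p_n}$. The error bound follows because $p_n\le2\kappa\lambda_{\min}(P_n)$.

Finally, let $\Delta=\max_{n/2<i\le n}t_i$ and $\pi=12\Delta+2\sqrt c\,\Delta^{2/3}$. For $n/2<i\le n$, we have $q_i\le(1+3\Delta)p_{i-1}+c\Delta^{4/3}$. If $p_{i-1}\ge\pi$, this is at most $p_{i-1}+p_{i-1}^2/2$, so $1/p_i\ge1/p_{i-1}+1/2$. If $p_{i-1}\le\pi$, monotonicity and the same computation give $p_i\le\pi$. Hence $p_n\le\max\{\pi,4/n\}$. ∎

Under these hypotheses, $E_n\to0$ almost surely whenever $t_i=o((\log i)^{-3/2})$. If $t_i=O(i^{-a})$ with $0<a\le3/2$, then $\|E_n\|=O(n^{-a/3}\sqrt{\log n})$ almost surely. The filter does not need to know $a$. In contrast to [9], the admissible exponents do not depend on the dimension of $W$.

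### 3.2. Filtering over Function Spaces and Optimization

Following [8], let $\hat F_i(x)$ be the first component of the output of (3.2) when $x$ is used in place of $x_i$. Write $\hat G_{i-1}$ for the gradient part of $\hat Z_{i-1}$. We replace the variance constraint of [8] by a trust region, and use standard trust-region notions [3].

Let $\mathcal X$ be compact and convex, with $x_0\in\mathcal X$. Let $1\ge\Delta_i\downarrow0$ be deterministic radii with $\sum\Delta_i=\infty$. Put

$$\mathcal T_i=\{x\in\mathcal X:\|x-x_{i-1}\|\le\Delta_i\},$$

and let $y_i$ minimize $\hat G_{i-1}'x$ over $\mathcal T_i$. A deterministic solver may return any measurably chosen point with

$$x_i\in\mathcal T_i,\qquad\hat F_i(x_i)\le\hat F_i(y_i). \tag{3.13}$$

This includes an exact minimizer of $\hat F_i$ over $\mathcal T_i$. We measure stationarity by

$$\chi(x)=\max\{\nabla F(x)'(x-y):y\in\mathcal X,\ \|y-x\|\le1\}.$$

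**Theorem 3.9.** *Let Assumption 3.6 hold. Suppose that $\Gamma$ and each $\nabla f(\cdot,w)$ are Lipschitz on $\mathcal X$; the latter constants need not be integrable. Let $\phi$ satisfy (1.2), with $\phi(t)=o(t)$ as $t\to0$. Then, for iterates satisfying (3.13), $E_n\to0$ in probability,*

$$\frac{\sum_{i=1}^n\Delta_i\,\mathbb E\chi(x_{i-1})}{\sum_{i=1}^n\Delta_i}\to0,\qquad\text{and}\qquad\liminf_i\chi(x_i)=0\quad\text{almost surely.}$$

*Proof.* First, Theorem 3.7(i) gives $E_n\to0$ in probability and $\|P_n\|\le\bar p_n\to0$.

Second, for $x\in\mathcal T_i$, let $h=x-x_{i-1}$, and let $Q(x)$ and $K(x)$ be the corresponding matrices in (3.2). Put $\nu(x)=Y_i(x)-A(h)\hat Z_{i-1}$. The following estimates are uniform over $\mathcal T_i$. We have

$$\|Q(x)-P_{i-1}\|\le C\bar p_{i-1}\Delta_i+\phi(\Delta_i)=o(\Delta_i).$$

Since $\Gamma$ is Lipschitz and has a bounded inverse, $K(x)=o(1)$ and $K(x)-K(x_{i-1})=o(\Delta_i)$. The variables $\hat Z_{i-1}$, $B_i$ and the Lipschitz constant of $Y_i$ are bounded in probability, the last two by stationarity. So $\nu(x)=O_{\mathbb P}(1)$ and $\nu(x)-\nu(x_{i-1})=O_{\mathbb P}(\Delta_i)$. As $\hat F_i(x)$ is the first component of $A(h)\hat Z_{i-1}+K(x)\nu(x)$,

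$$\hat F_i(x)-\hat F_i(x_{i-1})=\hat G_{i-1}'h+o_{\mathbb P}(\Delta_i).$$

Third, if $y$ attains $\chi(x_{i-1})$, then $x_{i-1}+\Delta_i(y-x_{i-1})\in\mathcal T_i$. Hence (3.13), the choice of $y_i$ and the consistency of $\hat G_{i-1}$ give

$$\nabla F(x_{i-1})'h_i\le-\Delta_i\chi(x_{i-1})+o_{\mathbb P}(\Delta_i).$$

By uniform continuity of $\nabla F$,

$$\eta_i:=\max\Big\{0,\ \frac{F(x_i)-F(x_{i-1})}{\Delta_i}+\chi(x_{i-1})\Big\}\to0\qquad\text{in probability.}$$

Finally, $\eta_i\le2\max_{\mathcal X}\|\nabla F\|$, so $\mathbb E\eta_i\to0$. Summing gives

$$\sum_{i=1}^n\Delta_i\,\mathbb E\chi(x_{i-1})\le\max_{\mathcal X}F-\min_{\mathcal X}F+\sum_{i=1}^n\Delta_i\,\mathbb E\eta_i.$$

This proves the limit of the weighted averages. Fatou's lemma gives the last claim. ∎

## 4. An Example with Sample-Dependent Steps

Theorem 3.2 might suggest that the choice between (3.3) and (3.4) is immaterial. The following example shows that it matters once $x_i$ depends on $W_i$.

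Let $d=1$ and $f(x,w)=w^{(1)}+w^{(2)}x$. Let the $W_i$ be independent and uniform on $\{-1,1\}^2$. Then $Z=0$ and $Y_i(x)=A(x)W_i$. We use the true covariance $\Gamma(x)=A(x)A(x)'$, the inflation $\tau_i=ct_i$ with $c>0$, and the convergent sequence

$$x_i=(-1)^i\,\frac{2+W_i^{(2)}}{i+1}.$$

**Proposition 4.1.** *In this example, the error of the retaining filter tends to zero in $L^2$. The error of the discarding filter does not tend to zero in probability.*

*Proof.* The first claim follows from Theorem 3.7(i). For the second, use the coordinates of Theorem 3.2 with $x^*=0$. Here $G_i=I$, $H_i=I+O(1/i)$, $M_iY_i(x_i)=W_i$, and

$$\tau_i=c|x_{i-1}|+c\,\frac{2+W_i^{(2)}}{i+1}\le\frac{6c}i.$$

Relations (3.5) and (3.6) hold on every path with nonrandom constants. Induction in (3.6) gives $1/(i+1)\le s_i\le C/(i+1)$ for a large enough $C$. So $N_i=R_i(I+R_i)^{-1}$ is symmetric, has eigenvalues between $1/(Ci)$ and $C/i$, and equals $S_{i-1}+\tau_iI+O(i^{-2})$. It follows that

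$$\|\theta_i\|\le\big(1-1/(Ci)\big)\|\theta_{i-1}\|+C/i,$$

so $\theta_i$ is bounded by a constant.

Since $S_{i-1}$ and $x_{i-1}$ are independent of $W_i$, we have $\mathbb E[N_iW_i]=(0,c/i)'+O(i^{-2})$. Suppose that $E_i=A(x_i)\theta_i\to0$ in probability. Then $\mathbb E\|\theta_i\|\to0$, and (3.5) gives

$$\mathbb E\theta_i-\mathbb E\theta_{i-1}=(0,c/i)'+o(1/i).$$

This makes $\mathbb E\theta_i$ unbounded, a contradiction. ∎

## 5. Conclusions

Under the hypotheses of [8], the bias and the variance of the filtered objective and gradient can be sent to zero together. When the inflation is retained, the weights of the filter obey a maximal inequality on every path. Under Assumption 3.6, this gives consistency along all bounded sequences with vanishing steps, whatever their dependence on the samples. For noisy, non-affine problems, (1.2) is the exact condition on a nondecreasing inflation.

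Several questions remain. The necessity of the integral condition concerns the filter (3.2), (3.4), and is proved with a bounded sequence that does not converge. Our almost sure error bounds require independent samples and bounded noise. Finally, Theorem 3.9 uses prescribed radii and gives neither a rate nor convergence of the last iterate. A natural next step is to choose the radii from the error bars of Theorem 3.8.

## REFERENCES

[1] E. Belitser and P. Serra, *Online tracking of a predictable drifting parameter of a time series*, arXiv:1306.0325, (2013).

[2] R. T. Q. Chen, D. Choi, L. Balles, D. Duvenaud, and P. Hennig, *Self-tuning stochastic optimization with curvature-aware gradient filtering*, arXiv:2011.04803, (2020).

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.

[4] A. Cutkosky and F. Orabona, *Momentum-based variance reduction in non-convex SGD*, Advances in Neural Information Processing Systems, 32 (2019).

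[5] J. J. Deyst and C. F. Price, *Conditions for asymptotic stability of the discrete minimum-variance linear estimator*, IEEE Transactions on Automatic Control, 13 (1968), pp. 702–705.

[6] P. Gokhale, M. Khodak, and S. Silwal, *Dynamic estimation of slowly varying sequences*, arXiv:2606.23655, (2026).

[7] U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.

[8] V. Patel, *Direct, stochastic analogues to deterministic optimization methods using statistical filters*, preprint.

[9] L. Pflug, M. Grieshammer, A. Uihlein, and M. Stingl, *CSG: A stochastic gradient method for a wide class of optimization problems appearing in a machine learning or data-driven context*, arXiv:2111.07322, (2021).

[10] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Annals of Probability, 22 (1994), pp. 1679–1706.

[11] A. Ruszczyński, *Feasible direction methods for stochastic programming problems*, Mathematical Programming, 19 (1980), pp. 220–229.

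[12] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[14] J. Vuckovic, *Kalman gradient descent: Adaptive variance reduction in stochastic optimization*, arXiv:1810.12273, (2018).
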